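# A Trichotomy for Bisimulation Contractions of Regular Modal Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kripke model can be contracted to a smallest model, in worlds and in edges, that satisfies the same formulas up to a given modal depth. Depth is only one way of bounding reasoning. We classify all fragments of multi-modal logic that are generated by a finite grammar with all Boolean connectives. Models are finite and multi-pointed, and the number of atoms is unbounded. Each fragment falls into one of three cases, which can be recognized in polynomial time. In the first, a contraction that minimizes worlds and edges simultaneously is computable in polynomial time. In the second, the least number of worlds is approximable within a constant factor, but NP-hard to approximate within some factor $1+\epsilon$. In the third, it is NP-hard to approximate within some logarithmic factor. Finally, for bounds on chains of agents that are closed under deleting and repeating agents, we prove a corresponding dichotomy for world minimization within KD45 models.

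## 1 Introduction

Programs that compute with Kripke models rely on contractions to keep those models small. If every modal formula must be preserved, the quotient by bisimilarity is optimal [2]. If only formulas up to depth $k$ matter, the corresponding quotient is not. Bolander and Burigana [4] closed this gap with rooted $k$-contractions, which minimize both worlds and edges. These were then made canonical and used in depth-bounded epistemic planning [5].

Their construction depends on depths being totally ordered: of two worlds that agree as far as required, one can stand in for the other. Many bounds on reasoning lack this property. We may count changes of perspective instead of modalities, give each agent a quota, or let agents reason only about their neighbours. We may exclude introspection, as in the agent-alternating formulas of Ding, Holliday and Zhang [11], or prescribe the admissible chains of agents, as Kaneko and Suzuki do [17]. We may also let agents consider only one other agent at a time. A planner can contract with respect to any such fragment after an action with propositional pre- and postconditions, since the reduction axioms for these actions stay inside the fragment. Which fragments have optimal contractions?

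We answer this for every fragment generated by a finite grammar with all Boolean connectives. A fragment requires the worlds of a model to play certain *roles*, and conflicting roles need different worlds. So the largest number $\omega$ of pairwise conflicting roles is a lower bound on the least number $\mu$ of worlds. Theorem 6.2 shows that there are exactly three possibilities.

1. The grammar is *nested* and *acyclic*. Then $\mu=\omega$, and a world and edge minimal contraction is computable in polynomial time. This case includes modal depth and alternation depth.
2. The fragment is determined by its chains of agents, but is not in the first case. Then $\mu/\omega$ is bounded but not always $1$, and $\mu$ is NP-hard to approximate within some factor $1+\epsilon$.
3. The fragment is not determined by its chains of agents. Then $\mu/\omega$ is unbounded, and $\mu$ is NP-hard to approximate within some logarithmic factor.

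Theorem 7.2 transfers the first two cases, as regards worlds, to KD45 models, for sets of chains closed under deleting and repeating agents. We do not treat S5. As is common in epistemic planning [3], models may have several designated worlds; Remark 6.3 discusses pointed models. The hardness results use unboundedly many atoms.

The closest work outside modal logic concerns deterministic machines. Cover automata [10] are the counterpart of rooted $k$-contractions. Minimizing incompletely specified machines [20] is NP-complete [21]. McCluskey [18] showed that it reduces to covering by compatible sets when the admissible inputs depend only on the preceding input. Zhang and Shell [22] separate two sources of its hardness and give sufficient conditions for tractability, such as compatible states having comparable sets of continuations. Our algorithm solves a case of distinct row matrix completion [15] by eliminating nest points, a method used for satisfiability in [19]. Our lower bounds adapt the parity idea of Cai, Fürer and Immerman [9].

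## 2 Preliminaries

Let $\mathcal P$ be a countably infinite set of atoms and $\mathcal I$ a finite set of agents. A *model* $M=(W,R,V)$ is a finite Kripke model with a relation $R_i$ for each $i\in\mathcal I$. Each world makes finitely many atoms true, and these form its *valuation*. Truth is defined as usual [2]. A *state* $\mathcal M$ is a model with a non-empty set of *designated* worlds.

**Definition 2.1.** A *grammar* $G$ consists of a finite set $Q$ of *sorts*, an initial sort $q_0$, and transitions $q\to_i r$ with $i\in\mathcal I$. It generates languages $\mathcal L_q$ by
$$\varphi_q::=p\mid\neg\varphi_q\mid\varphi_q\wedge\varphi_q\mid\Box_i\varphi_r\qquad(p\in\mathcal P,\ q\to_i r).$$
We call $\mathcal L_{q_0}$ a *regular fragment*. If $q\to_i r$, then $r$ is an *$i$-target* (of $q$).

Let $\preceq_0$ relate all sorts. Let $q\preceq_{h+1}q'$ if for every $q\to_i r$ there is $q'\to_i r'$ with $r\preceq_h r'$. This sequence stabilizes by $h=|Q|^2$ at the simulation preorder $\preceq$. Induction on formulas shows that $q\preceq q'$ implies $\mathcal L_q\subseteq\mathcal L_{q'}$.

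We identify mutually similar sorts, delete $q\to_i r$ whenever $q\to_i r'$ for some $r'\succ r$, and delete unreachable sorts. This is simulation minimization [8]. It takes polynomial time and preserves the fragment. **All grammars below are reduced in this way.** Thus $\preceq$ is a partial order, and the $i$-targets of each sort form an antichain.

A grammar is *deterministic* if each sort has at most one $i$-target for each $i$. Such grammars correspond to the non-empty prefix-closed regular sets $T\subseteq\mathcal I^*$. The sorts are the *residuals* $T/u=\{v\mid uv\in T\}$ for $u\in T$, ordered by inclusion, with $T/u\to_i T/ui$ for $ui\in T$. The fragment consists of the formulas in which every chain of nested boxes, read from the outside, spells a word of $T$. We call it a *path fragment*.

**Definition 2.2.** The *$q$-type* of a world is the set of formulas of $\mathcal L_q$ true there. We write $x\simeq_q y$ if $x$ and $y$, possibly in different models, have the same $q$-type. Two states are *$G$-bisimilar* if their designated worlds have the same set of $q_0$-types. We let $\mu(\mathcal M)$ be the least number of worlds in a state $G$-bisimilar to $\mathcal M$.

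**Definition 2.3.** An *attribute* is a pair $(i,r)$ where $r$ is an $i$-target. The *value* of a world at $(i,r)$ is the set of $r$-types of its $i$-successors. The *scope* $S(q)$ is the set of attributes $(i,r)$ such that $q\to_i r'$ for some $r'\succeq r$.

Note that $q\preceq q'$ iff $S(q)\subseteq S(q')$. Also, if $r\preceq r'$, the value at $(i,r)$ is obtained from the value at $(i,r')$ by restricting each type.

**Proposition 2.4.** *We have $x\simeq_q y$ iff $x$ and $y$ have the same valuation and the same values on $S(q)$.*

*Proof.* These data determine the truth of the atoms and of the formulas $\Box_i\psi\in\mathcal L_q$. Conversely, suppose some $i$-successor of $x$ differs in $r$-type from every $i$-successor of $y$. A finite conjunction $\chi\in\mathcal L_r$ separates it from all of them. Then $\Diamond_i\chi$ separates $x$ from $y$, and it belongs to $\mathcal L_q$ whenever $(i,r)\in S(q)$. ∎

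This is the usual back-and-forth condition. By induction on formulas, $(\simeq_q)_{q\in Q}$ is the largest family satisfying it, so partition refinement computes it in polynomial time. In particular, deciding $\mu(\mathcal M)\le\ell$ is in NP.

**Definition 2.5.** A *cycle* in a family of sets consists of members $S_1,\dots,S_m$ and elements $z_1,\dots,z_m$, with $m\ge3$, such that $z_j\in S_l$ iff $j\in\{l,l+1\}$ modulo $m$. A grammar is *acyclic* if its scopes have no cycle. It is *nested* if, for each $i$, the set of all $i$-targets is totally ordered.

Nested grammars are deterministic. Families without cycles are known as $\beta$-acyclic hypergraphs.

**Lemma 2.6** (Brouwer and Kolen [7]; see also [6]). *If a family of subsets of a non-empty finite set has no cycle, then it has a* nest point: *an element $z$ such that the members containing $z$ form a chain.*

A nest point lies on no cycle, and deleting an element creates no cycle. Hence repeated deletion of nest points tests acyclicity in polynomial time.

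**Lemma 2.7.** *A nested grammar has a cycle iff its residuals, as sets of words, have a cycle. The words on such a cycle have distinct first letters.*

*Proof.* Match a word $iv$ with the attribute $(i,C)$, where $C$ is the least $i$-target containing $v$. Every attribute is matched, and so is every non-empty word in a residual. For each residual $A$, we have $iv\in A$ iff $(i,C)\in S(A)$. The empty word belongs to every residual and lies on no cycle. Finally, scopes meet the attributes of one agent in initial segments, so no two of these attributes lie on a common cycle. ∎

## 3 Defining Fused Contractions

Rooted $k$-contractions delete a world and redirect its incoming edges to a representative. For other fragments this is not enough.

**Example 3.1.** Let $T=\{\varepsilon,a,b,ab,ba\}$. Take a designated world $w$ with valuation $\{p_0\}$, worlds $x,y$ with valuation $\{p_1\}$, and a world $z$ with valuation $\{p_2\}$. Let
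$$R_a=\{(w,x),(x,w),(y,z)\},\qquad R_b=\{(w,y),(y,w),(x,z)\}.$$
Replacing $x$ by $y$ falsifies $\Diamond_a\Diamond_bp_2$, and the opposite replacement fails symmetrically. Identifying them makes $\Diamond_a\Diamond_bp_0$ true. Yet one world can replace both, if it takes its $b$-edges from $x$ and its $a$-edges from $y$.

From now on, fix a grammar $G$ and a state $\mathcal M$.

**Definition 3.2.** Suppose some word leads both from a designated world to $x$ and from $q_0$ to $q$. Then $q$ together with the $q$-type of $x$ is a *role*, written $[x]_q$. A world $y$ of any model *plays* this role if $y\simeq_q x$. Roles $[x]_q$ and $[y]_r$ *conflict* if a formula of $\mathcal L_q\cap\mathcal L_r$ separates $x$ and $y$. We let $\omega(\mathcal M)$ be the largest number of pairwise conflicting roles.

**Lemma 3.3.** *In every state $G$-bisimilar to $\mathcal M$, each role of $\mathcal M$ is played by some world. No world plays two conflicting roles. Hence $\omega(\mathcal M)\le\mu(\mathcal M)$.*

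*Proof.* For the first claim, apply Proposition 2.4 along the word that defines the role. The rest is immediate. ∎

**Definition 3.4.** Let $G$ be deterministic. A *fusion* is a map $\rho$ from the roles onto a set $W'$ such that, in each fibre, no two roles conflict and, for each $i$, the $i$-targets of their sorts are totally ordered.

If the fibre of $t\in W'$ has a role $[x]_q$ with $q\to_i r$, choose one with greatest $r$ and call it the *$i$-leader* of $t$. The state $\mathcal M_\rho$ has world set $W'$, and:

- the valuation of $t$ is the common valuation of its roles;
- if $t$ has $i$-leader $[x]_q$ with $q\to_i r$, its $i$-successors are the worlds $\rho([y]_r)$ with $xR_iy$; otherwise it has none;
- the designated worlds are the worlds $\rho([x]_{q_0})$ with $x$ designated.

**Lemma 3.5.** *The world $\rho([x]_q)$ plays $[x]_q$. Hence $\mathcal M_\rho$ is $G$-bisimilar to $\mathcal M$.*

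*Proof.* We use induction on formulas, for all roles simultaneously. Only $\Box_i\psi\in\mathcal L_q$ needs an argument. Let $t=\rho([x]_q)$ have $i$-leader $[x']_{q'}$, with $q'\to_i r$. By the choice of leader, $\psi\in\mathcal L_r$. By induction, $t\models\Box_i\psi$ iff $x'\models\Box_i\psi$. This formula lies in $\mathcal L_q\cap\mathcal L_{q'}$ and the two roles do not conflict, so $x'$ and $x$ agree on it. ∎

**Corollary 3.6.** *If $G$ is deterministic, a $G$-bisimilar state with at most $|Q|\cdot\omega(\mathcal M)$ worlds is computable in polynomial time.*

*Proof.* Use the identity fusion. Distinct roles of the same sort conflict. ∎

To find a best fusion, we arrange the roles in a table. A *tuple* is a partial function on a finite set of columns. Two tuples *clash* if they differ in a column where both are defined. The tuple of a role $[x]_q$ lists the values of $x$ on $S(q)$, and its valuation in one extra column.

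**Lemma 3.7.** *If $G$ is nested, two roles conflict iff their tuples clash.*

*Proof.* A clash gives a separating formula by the proof of Proposition 2.4. Conversely, a formula of $\mathcal L_q\cap\mathcal L_{q'}$ is a Boolean combination of atoms and formulas $\Box_i\psi$ with $\psi\in\mathcal L_r$, where $r$ is the smaller of the $i$-targets of $q$ and $q'$. The truth of $\Box_i\psi$ is determined by the value at $(i,r)\in S(q)\cap S(q')$. ∎

Let $F$ be a finite set of tuples with positive integer weights $c$. A *cover* is a list of tuples, called *rows*, in which each $f\in F$ is extended by at least $c(f)$ rows. Let $\omega(F,c)$ be the greatest weight of a pairwise clashing subset of $F$, and let $F[z{=}\alpha]=\{f\in F\mid f(z)=\alpha\}$. We omit $c$ when all weights are $1$.

**Lemma 3.8.** *Suppose the domains of the tuples in $F$ have no cycle. Then there is a cover with at most $\omega(F,c)$ rows in which, for all $z$ and $\alpha$, at most $\omega(F[z{=}\alpha],c)$ rows have value $\alpha$ in column $z$. It is computable in polynomial time if the weights are given in unary.*

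*Proof.* We use induction on the number of columns. If there are none, take $\omega(F,c)$ empty rows. Otherwise let $z$ be a nest point, and let $F_z$ consist of the tuples defined at $z$. Their domains form a chain. So any two of them either clash, or one extends the other.

*Covering $F_z$.* We build a list $H$. Process the tuples $g\in F_z$ by decreasing domain, adding copies of $g$ until at least $c(g)$ entries extend $g$. No tuple processed later extends $g$. Hence each tuple $g$ occurring in $H$ is extended by exactly $c(g)$ entries. We claim:

(†) If a sublist $U$ of $H$ contains every entry that extends one of its entries, then some pairwise clashing set of tuples occurring in $U$ has weight $|U|$.

Indeed, take the minimal tuples occurring in $U$. They clash pairwise, so each entry of $U$ extends exactly one of them. Counting these entries proves (†).

*Removing $z$.* Let $h^-$ be $h$ with column $z$ deleted, and put $F'=(F\setminus F_z)\cup\{h^-\mid h\in H\}$. For $f\in F'$, let $U_f$ be the sublist of entries of $H$ that extend $f$. Put $c'(f)=\max(c(f),|U_f|)$, with $c(f)=0$ for $f\notin F$.

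In a pairwise clashing subset of $F'$, replace each $f$ with $c'(f)>c(f)$ by the set that (†) provides for $U_f$. The new tuples extend $f$, so they inherit its clashes and its values. We obtain a pairwise clashing subset of $F$ of the same weight. Therefore
$$\omega(F',c')\le\omega(F,c),\qquad \omega(F'[y{=}\beta],c')\le\omega(F[y{=}\beta],c)\quad(y\ne z).$$
Take the cover of $(F',c')$ given by the induction hypothesis.

*Restoring $z$.* Process the entries $h$ of $H$ by decreasing domain. For each, choose an unused row extending $h^-$, and give it the value $h(z)$ in column $z$. Such a row exists. A row used for an earlier entry $h'$ can extend $h^-$ only if $h'\in U_{h^-}$. There are fewer than $|U_{h^-}|\le c'(h^-)$ such entries, because $h$ itself belongs to $U_{h^-}$.

The rows now cover $F$. Those with value $\alpha$ in column $z$ correspond to the entries of $H$ with that value, and by (†) there are at most $\omega(F[z{=}\alpha],c)$ of them. The other bounds follow from the displayed inequalities.

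The number of tuples never grows in the recursion. All weights and list lengths are bounded by the original $\omega(F,c)$. So the running time is polynomial. ∎

**Definition 3.9.** Let $G$ be nested and acyclic. Apply Lemma 3.8 to the set of tuples of roles, with unit weights. (The valuation column belongs to every domain, so it creates no cycle.) Let $\rho$ send each role to a row that extends its tuple. By Lemma 3.7, $\rho$ is a fusion onto its image. We call $\mathcal M_\rho$ a *fused contraction* of $\mathcal M$.

## 4 World and Edge Minimality

The first bound in Lemma 3.8 controls the worlds, and the second controls the edges.

**Theorem 4.1.** *Let $G$ be nested and acyclic. A fused contraction of $\mathcal M$ is $G$-bisimilar to $\mathcal M$, has exactly $\omega(\mathcal M)$ worlds, and is computable in time polynomial in $\mathcal M$ and $G$. No $G$-bisimilar state has fewer worlds or, for any agent $i$, fewer $i$-edges.*

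*Proof.* All claims except the one about edges follow from Lemmas 3.3, 3.5, 3.7 and 3.8.

Fix $i$. Let $r_1\prec\dots\prec r_n$ be the $i$-targets, and write $z_l=(i,r_l)$. For a value $\alpha$ at $z_l$, let $\delta_l(\alpha)$ be $|\alpha|$ minus the size of its restriction to $z_{l-1}$, with $\delta_1(\alpha)=|\alpha|$. Then $\delta_l(\alpha)\ge0$. If a world has values $\alpha_1,\dots,\alpha_n$, then
$$|\alpha_k|=\sum_{l\le k}\delta_l(\alpha_l).\tag{1}$$
Let $F$ be the set of tuples of roles, and put
$$B=\sum_{l}\sum_\alpha\delta_l(\alpha)\cdot\omega(F[z_l{=}\alpha]).$$

In any $G$-bisimilar state, at least $\omega(F[z_l{=}\alpha])$ worlds have value $\alpha$ at $z_l$, by Lemma 3.3. Each world has at least $|\alpha_n|$ outgoing $i$-edges. Summing (1) over the worlds gives at least $B$ such edges.

In the fused contraction, a world whose $i$-leader has target $r_k$ and values $\alpha_1,\dots,\alpha_k$ has at most $|\alpha_k|$ outgoing $i$-edges. Its row contains all these values. By (1) and Lemma 3.8, the total is at most $B$. ∎

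For $T=\mathcal I^{\le k}$, this recovers the existence of world and edge minimal contractions proved in [4].

## 5 Hardness for Path Fragments

We now show that both conditions on $G$ are needed. The grammar is fixed, and constants may depend on it. Our first tool stores information so that only prescribed sorts can read it. It applies to all grammars, deterministic or not.

**Lemma 5.1.** *For each sort $r$ and each $n\ge1$, we can construct, in time polynomial in $n$, a model with disjoint non-empty sets of worlds $C(\alpha)$ and formulas $\chi_\alpha\in\mathcal L_r$, for $\alpha\in\mathbb Z_n$, such that:*

1. *within the union of these sets, $\chi_\alpha$ holds exactly on $C(\alpha)$;*
2. *if $r\not\preceq r'$, all the sets $C(\alpha)$ realize the same $r'$-types.*

*Proof.* We prove this with $\preceq_h$ in place of $\preceq$, by induction on $h\le|Q|^2$. For $h=0$, let $C(\alpha)$ be a single world with valuation $\{p_\alpha\}$, and let $\chi_\alpha=p_\alpha$.

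For $h+1$, let $r\to_{a_j}r_j$, for $1\le j\le d$, be the transitions of $r$. Take disjoint models for the $r_j$ from the induction hypothesis, with sets $C_j(\alpha)$ and formulas $\chi_{j,\alpha}$. *Tag* them: make a fresh atom true throughout the $j$th model and conjoin it to each $\chi_{j,\alpha}$.

For every $(\alpha_0,\dots,\alpha_d)\in\mathbb Z_n^{d+1}$, add a world with valuation $\{p_{\alpha_0}\}$ and $a_j$-edges to all of $C_j(\alpha_j)$. Put it in $C(\alpha_0+\dots+\alpha_d)$. Let $\chi_\alpha$ be the disjunction of $p_{\alpha_0}\wedge\bigwedge_j\Diamond_{a_j}\chi_{j,\alpha_j}$ over the sequences with sum $\alpha$. This gives the first property.

If $r\not\preceq_{h+1}r'$, there is $j$ such that $r_j\not\preceq_h s$ for every $a_j$-target $s$ of $r'$. Changing $\alpha_j$ then preserves the $r'$-type, by induction and Proposition 2.4. As this change can produce any sum, the second property follows. ∎

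Given attributes $z_j=(a_j,r_j)$ for $1\le j\le m$, take tagged disjoint models for the $r_j$ from Lemma 5.1. Call their worlds *code worlds*. For non-empty $X_j\subseteq\mathbb Z_n$, a *record* $\langle X_1,\dots,X_m\rangle$ is a new world with $a_j$-edges to all of $\bigcup_{\alpha\in X_j}C_j(\alpha)$. Records have a common valuation consisting of one fresh atom. We store other objects in records by naming them with distinct singletons.

The *$j$th reading* of a world $y$ in any model is $\{\alpha\mid y\models\Diamond_{a_j}\chi_{j,\alpha}\}$. Lemma 5.1 gives:

- **(R1)** If $y\simeq_q\langle X_1,\dots,X_m\rangle$ and $z_j\in S(q)$, the $j$th reading of $y$ is $X_j$.
- **(R2)** Records that agree at every $j$ with $z_j\in S(q)$ have the same $q$-type.

An *access word* for $q$ leads from $q_0$ to $q$, with each prefix, including the whole word, leading to a unique sort. A *$q$-entry to $x$* is a path that spells a fixed access word for $q$ and ends in $x$. Its other worlds are new, and each has its own atom. Its first world is designated. Redirecting the entry to any $x'\simeq_q x$ preserves the $q_0$-type of that first world.

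A *gadget* consists of records, worlds pointing to records, and entries. It has *cost* $a$ if the following two conditions hold:

- every model that plays all roles of its worlds has at least $a$ worlds carrying its valuations;
- some gadget with $a$ worlds, over the same code worlds, has the same designated $q_0$-types.

**Lemma 5.2.** *Suppose a gadget has cost $a$, and its worlds have at most $b$ pairwise conflicting roles. In polynomial time we can construct a state $\mathcal M$ and a number $L$ such that*
$$La\le\mu(\mathcal M)<L(a+1),\qquad\omega(\mathcal M)<L(b+1).$$

*Proof.* Let $L$ be one more than the number of code worlds. Take $L$ copies of the gadget that share the code worlds and otherwise use disjoint atoms. The bounds add over the copies, and the code worlds contribute less than $L$. ∎

Thus $b<a$ gives $\omega<\mu$. Also, approximating $\mu$ within $1+\epsilon$ approximates $a$ within $(1+\epsilon)(1+1/a)$.

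**Theorem 5.3.** *Let $G$ be deterministic and not nested. Then some state has $\omega<\mu$, and $\mu$ is NP-hard to approximate within some factor $1+\epsilon$.*

*Proof.* Let $q\to_i r$ and $q'\to_i r'$ with $r,r'$ incomparable. We use records for attributes $z_1\in S(r)\setminus S(r')$ and $z_2\in S(r')\setminus S(r)$.

Let $(V,E)$ be a graph of maximum degree three without isolated vertices, with $0\notin V$. Its vertex cover number $\tau$ is NP-hard to approximate within some factor greater than $1$ [1]. For $e\in E$ and a record $x$, let $e\triangleright x$ be a world with valuation $\{p_e\}$ and a single edge, an $i$-edge to $x$. The gadget has an $r$-entry to each $\langle v,v\rangle$. For each $e=\{v,w\}$, it has $q'$-entries to $e\triangleright\langle v,v\rangle$ and $e\triangleright\langle w,w\rangle$, and a $q$-entry to $e\triangleright\langle0,v\rangle$. Let $s$ be the number of new worlds on entries. We claim that the cost is
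$$a=s+|V|+2|E|+\tau.$$

For the upper bound, let $H$ be a smallest vertex cover. Put $x_v=\langle0,v\rangle$ if $v\in H$, and $x_v=\langle v,v\rangle$ otherwise. Keep the records $\langle v,v\rangle$ and $x_v$, and use the worlds $e\triangleright x_v$ for $v\in e$. By (R2), the $q'$-entry to $e\triangleright\langle v,v\rangle$ can be redirected to $e\triangleright x_v$. The $q$-entry for $e$ can be redirected to $e\triangleright x_v$ for any $v\in e\cap H$.

For the lower bound, take a model playing all the roles. It has $s$ worlds for the entries and, by (R1), $|V|$ worlds with the record valuation and first reading in $V$. Let $H$ be the set of $v$ such that some world with the record valuation has readings $(0,v)$. This accounts for $|H|$ further worlds.

The two $q'$-roles for $e$ conflict, so at least two worlds have valuation $\{p_e\}$. If there are just two, one of them also plays the $q$-role. Its $i$-successors then have readings $(0,v)$ for some $v\in e$, so $H$ covers $e$. Hence each edge missed by $H$ costs a third world. The number of missed edges plus $|H|$ is at least $\tau$, which proves the claim.

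Since $|V|\le2|E|\le6\tau$, the known quantity $a-\tau$ is $O(\tau)$. Lemma 5.2 gives the hardness.

Finally, all roles of records are played by the $\langle v,v\rangle$ and a single $\langle0,v\rangle$. The three roles for $e=\{v,w\}$ are played by $e\triangleright\langle0,v\rangle$ and $e\triangleright\langle w,w\rangle$. So we can take $b=s+|V|+1+2|E|$. For a triangle, $b<a$. ∎

For cycles, we first treat the underlying covering problem. Fix $m\ge3$. Call a set $F$ of tuples on columns $1,\dots,m$ *circular* if every domain has the form $\{l,l+1\}$ modulo $m$. Let $\operatorname{cov}(F)$ be the least number of rows in a cover.

**Lemma 5.4.** *Some circular $F$ has $\omega(F)<\operatorname{cov}(F)$. Moreover, there is $\delta>0$ such that, given $K$ and a circular $F$ with $|F|=O(K)$, it is NP-hard to distinguish $\operatorname{cov}(F)\le K$ from $\operatorname{cov}(F)\ge(1+\delta)K$.*

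*Proof.* For $t\in\mathbb Z_{3m}$, let $f_t$ have values $t,t+1$ in columns $t,t+1$ modulo $m$. If $m=3$, all pairs clash except the pairs $f_t,f_{t+1}$, so $\omega=4$ and $\operatorname{cov}=5$.

If $m\ge4$, pairwise clashing tuples have a common column and distinct values in it, so $\omega\le3$. In a cover with three rows, each row extends one tuple of every domain. A row extending $f_t$ must then extend $f_{t+1}$, and eventually $f_{t+m}$, which clashes with $f_t$. Thus $\operatorname{cov}\ge4$.

For hardness, consider 3CNF formulas in which each variable occurs in exactly five clauses, once in each. For some $\eta>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment falsifies at least a fraction $\eta$ of the clauses [14].

*An edge colouring problem.* Take a vertex for each variable $x$ and each clause $C$. Number the occurrences of $x$ by $\mathbb Z_5$. If occurrence $j$ is in $C$, add a path $x,u,u',C$ with new vertices $u,u'$. This graph is simple and bipartite. It has $K$ edges, nine per clause. Vertices *require* certain colours to appear on their incident edges:

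- $x$ requires every colour in $\mathbb Z_5$;
- $u$ requires $j$ and $j+1$;
- $u'$ requires $j+1$ if the occurrence is positive, and $j$ otherwise;
- $C$ requires a new colour $*$.

Given a satisfying assignment, colour $(xu,uu')$ by $(j,j+1)$ if $x$ is true, and by $(j+1,j)$ otherwise. Colour $u'C$ by $*$ if the literal is true, and by the colour required at $u'$ otherwise. All requirements are met.

Conversely, suppose a colouring meets the requirements at $x$ and at its ten path vertices. The $j$th edge at $x$ has colour $j$ or $j+1$, and these five colours are distinct. So either all have colour $j$, in which case we call $x$ true, or all have colour $j+1$. An edge $u'C$ of $x$ can then have colour $*$ only if its literal is true. Assign the remaining variables arbitrarily. A colouring that misses $d$ requirements thus gives an assignment falsifying at most $5d$ clauses.

*The tuples.* Call the sides of the graph left and right. For an edge $e$ from left vertex $v$ to right vertex $w$, define $g_e$ on columns $2,\dots,m$ by $g_e(2)=v$, $g_e(m)=w$, and $g_e(l)=e$ for $2<l<m$. Put into $F$ the restrictions of $g_e$ to $\{l,l+1\}$ for $2\le l<m$. For each colour $\kappa$ required at a vertex $v$, add $(1\mapsto\kappa,\,2\mapsto v)$ if $v$ is on the left, and $(m\mapsto v,\,1\mapsto\kappa)$ otherwise.

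A colouring that meets all requirements gives a cover with $K$ rows: extend each $g_e$ by the colour of $e$ in column $1$.

Conversely, take a cover with $K+t$ rows, and assign each tuple to a row extending it. For $2\le l<m$, the $K$ tuples on $\{l,l+1\}$ go to distinct rows. So all but at most $(m-2)t$ rows receive a tuple for every such $l$. These *full* rows extend functions $g_e$ for pairwise distinct edges $e$. Colour those edges according to column $1$, and all edges still uncoloured arbitrarily. Every requirement covered by a full row is met, and each other row covers at most two requirements. Hence some assignment falsifies at most $10(m-2)t$ clauses. We can take $\delta=\eta/(90m)$. ∎

**Theorem 5.5.** *Let $G$ be deterministic and not acyclic. Then some state has $\omega<\mu$, and $\mu$ is NP-hard to approximate within some factor $1+\epsilon$.*

*Proof.* Let $S(q_1),\dots,S(q_m)$ and $z_1,\dots,z_m$ form a cycle, and let $F$ be circular. For $f\in F$ with domain $\{l,l+1\}$, take a record whose contents extend $f$, and a $q_l$-entry to it. Let $s=O(|F|)$ be the number of new worlds on entries.

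By (R1), the roles of records played by one world come from tuples that do not clash. By (R2), any row, completed arbitrarily, gives a record that plays the roles of all the tuples it extends. So the cost is $s+\operatorname{cov}(F)$, and we can take $b=s+\omega(F)$. Apply Lemmas 5.2 and 5.4. ∎

## 6 Logarithmic Hardness and the Trichotomy

A nondeterministic grammar can describe several aspects of the successors of a world without describing how they combine. Choosing the combinations makes minimization harder than for any path fragment, unless P = NP.

**Theorem 6.1.** *Let $G$ be nondeterministic. Then $\mu/\omega$ is unbounded. For some $\epsilon>0$, it is NP-hard to approximate $\mu$ within $\epsilon\log N$ on states with $N$ worlds.*

*Proof.* Take a shortest word leading to a sort $q$ with at least two $i$-targets, for some $i$. It is an access word for $q$. Let $r_1,\dots,r_d$ be these targets. They form an antichain, so $S(r_1)\cup S(r_2)$ is contained in no $S(r_l)$. Choose a minimal subset $\{z_1,\dots,z_m\}$ of this union that is contained in no $S(r_l)$. Then $m\ge2$, and:

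- every $S(r_l)$ omits some $z_j$;
- some $S(r_l)$ contains $z_1$;
- some $S(r_l)$ contains $z_2,\dots,z_m$.

Let $E$ be a non-empty family of non-empty subsets of $V$. Put $n=|V|+|E|$, and let $\tau$ be the least size of a set meeting every member of $E$. Approximating $\tau$ within $\gamma\log n$ is NP-hard for some $\gamma>0$ [12]. We may assume that $n$ is large.

We use records for $z_1,\dots,z_m$ over $\mathbb Z_n$. Let $Y$ be a family of $L=n^c$ non-empty subsets of $\mathbb Z_n$, one of which we call $0$. The constant $c$ is chosen below. The state $\mathcal M$ contains the records $\langle v,\bar y\rangle$ for all $v\in V$ and $\bar y\in Y^{m-1}$. For each $e\in E$, it contains a world $t_e$ with $i$-edges to all $\langle v,\bar y\rangle$ with $v\in e$, and a $q$-entry to $t_e$.

Call a record *marginal* if some component of $\bar y$ is $0$. There are at most $mnL^{m-2}$ marginal records. The number of worlds that are not records is polynomial in $n$, independently of $c$. Choose $c$ so that these two numbers add up to at most $L^{m-1}$. We claim that
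$$\tau L^{m-1}\le\mu(\mathcal M)\le(\tau+1)L^{m-1},\qquad\omega(\mathcal M)\le2L^{m-1}.\tag{2}$$

For the upper bound on $\mu$, take a smallest hitting set $H$. Delete the non-marginal records $\langle v,\bar y\rangle$ with $v\notin H$. Consider a deleted successor of $t_e$ and a target $r_l$, with $z_j\notin S(r_l)$. If $j=1$, change $v$ to an element of $H\cap e$. Otherwise change the $j$th component of the record to $0$. By (R2), the result is a surviving successor of $t_e$ with the same $r_l$-type. Hence $t_e$ keeps its $q$-type.

For the lower bound, a $G$-bisimilar state has a world $t\simeq_q t_e$ for each $e$. Using a target whose scope contains $z_2,\dots,z_m$, we see that for each $\bar y$, some $i$-successor of $t$ has these readings. Using a target whose scope contains $z_1$, we see that every $i$-successor of $t$ has its first reading in $e$. So, for each fixed $\bar y$, the set of $v$ such that some world has readings $(v,\bar y)$ is a hitting set. This gives at least $\tau L^{m-1}$ worlds.

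For the bound on $\omega$, fix $v_0\in V$. Every role of a record has one of the sorts $r_l$. By (R2), it is played by a marginal record or by some $\langle v_0,\bar y\rangle$. This proves (2).

The state has size polynomial in $n$, so (2) gives the hardness. If $E$ consists of all singletons, then $\mu/\omega\ge|V|/2$. ∎

Together with Corollary 3.6 and Theorems 4.1, 5.3 and 5.5, this gives our main result.

**Theorem 6.2 (Trichotomy).** *Fix a reduced grammar $G$, and consider finite multi-pointed models over an unbounded set of atoms. Exactly one of the following cases applies, and we can decide which in time polynomial in $G$.*

1. *$G$ is nested and acyclic. Then $\mu=\omega$, and a $G$-bisimilar state that is both world and edge minimal is computable in polynomial time.*
2. *$G$ is deterministic, but not both nested and acyclic. Then $\mu\le|Q|\,\omega$, and $\omega<\mu$ for some states. The value $\mu$ is approximable within $|Q|$ in polynomial time, and NP-hard to approximate within $1+\epsilon$ for some $\epsilon>0$.*
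3. *$G$ is nondeterministic. Then $\mu/\omega$ is unbounded, and $\mu$ is NP-hard to approximate within $\epsilon\log N$ on states with $N$ worlds, for some $\epsilon>0$.*

**Remark 6.3.** Our algorithms map pointed models to pointed models. The negative results also hold for pointed models whenever the access words used are non-empty: identify the first worlds of all entries, and count the resulting root with the code worlds. This applies to every $T$ that is closed under deleting letters. In that case $T$ is the greatest residual and $T/i$ is the greatest $i$-target, so the initial sort takes part in neither obstruction. We leave the pointed case open when an empty access word is unavoidable.

**Example 6.4.** We classify some natural bounds, using Lemma 2.7.

- *Weighted depth.* Give each agent a non-negative integer cost, and bound the cost of a word. The residuals form a chain. This is case 1.
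- *Alternation depth.* Let $A_k$ consist of the words with at most $k$ blocks of equal letters. Its residuals are $A_k$ and the sets $i^*A_h$ for $h<k$. We have $i^*A_h\subseteq A_{h+1}\subseteq j^*A_{h+1}$, so the grammar is nested. The members of a cycle are incomparable, so they would share one value of $h$. But $i^*A_h\cap j^*A_h=A_h$ for all $i\ne j$, which excludes a cycle. This is case 1 for any number of agents.
- *Agent-alternating formulas*, of depth at most $k\ge2$ or of any depth. With two agents the grammar is nested, and a cycle would need three first letters. This is case 1. With three agents $a,b,c$ or more, the residuals $T/a,T/b,T/c$ form a cycle with the one-letter words $a,b,c$. This is case 2.
- *Quotas.* Allow at most $k_a\ge2$ occurrences of $a$ and $k_b\ge1$ occurrences of $b$ in a word. The $a$-targets $T/aa$ and $T/ba$ are incomparable. This is case 2.
- *Networks.* Let $T$ consist of the walks in a reflexive undirected graph on $\mathcal I$. The only $i$-target is $T/i$, and cycles of residuals correspond to cycles of closed neighbourhoods. These are absent iff the graph is strongly chordal [13]. Such networks give case 1, and all others give case 2.
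- *One agent at a time.* Take $q_0\to_a r\to_b s$ and $q_0\to_a r'\to_c s$. The fragment contains $\Box_a\Box_bp\vee\Box_a\Box_cp$, but not $\Box_a(\Box_bp\vee\Box_cp)$. This is case 3.

## 7 Contractions of Belief Models

A model is *KD45* if, for each $i$, every set $R_i(x)$ is non-empty and $xR_iy$ implies $R_i(y)=R_i(x)$. We now require both the input and its contraction to be KD45. Let $\mu_B(\mathcal M)$ be the least number of worlds in a $G$-bisimilar KD45 state.

Call a non-empty $T\subseteq\mathcal I^*$ *monotone* if it is closed under deleting a letter and under replacing $i$ by $ii$. Such sets are regular, by Higman's lemma [16]. The second condition loses no generality among sets closed under deletion. On KD45 models every formula is equivalent to an agent-alternating one (see [11]), and the usual rewriting only deletes letters from chains of boxes.

The residuals of a monotone $T$ are monotone and satisfy $T/uii=T/ui$. Also, $T/u'\subseteq T/u$ whenever $u$ is a subsequence of $u'$. Below, $G$ is the grammar of a monotone $T$.

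**Lemma 7.1.** *Let $G$ be nested, let $\mathcal M$ be KD45, and let $\rho$ be a fusion. In polynomial time, we can change the edges of $\mathcal M_\rho$ to obtain a KD45 state that is $G$-bisimilar to $\mathcal M$.*

*Proof.* Fix $i$. A *belief* is a pair $(r,\alpha)$ such that the tuple of some role has value $\alpha$ at $(i,r)$. Put $(r,\alpha)\le(r',\alpha')$ if $r\preceq r'$ and $\alpha'$ restricts to $\alpha$.

Let $\beta=(r,\alpha)$ be a maximal belief, arising from the role $[x]_q$. Maximality gives $q\to_i r$. So the members of $\alpha$ are the roles $[y]_r$ with $xR_iy$. Since $r\to_i r$ and $R_i(y)=R_i(x)$, the tuple of each such role has value $\alpha$ at $(i,r)$. Let $\Gamma_\beta$ be the non-empty set of their images under $\rho$.

If $t$ has an $i$-leader, choose a maximal belief $\beta$ above the belief given by the leader and its target, and put $R'_i(t)=\Gamma_\beta$. Otherwise put $R'_i(t)=\{t\}$.

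Suppose $t\in\Gamma_\beta$. The leader of $t$ does not clash with the role that puts $t$ in $\Gamma_\beta$. So its belief is at least $\beta$, and hence equals $\beta$. Thus $R'_i(t)=\Gamma_\beta$, and the model is KD45. The induction of Lemma 3.5 still applies, because the chosen belief restricts to the belief of the leader. ∎

**Theorem 7.2.** *Fix a monotone $T$ with grammar $G$, and consider finite multi-pointed KD45 models over an unbounded set of atoms. If $G$ is nested and acyclic, then $\mu_B=\omega$, and a world minimal $G$-bisimilar KD45 state is computable in polynomial time. Otherwise some KD45 state has $\omega<\mu_B$, and $\mu_B$ is NP-hard to approximate within some factor $1+\epsilon$.*

*Proof.* The first claim follows from Theorem 4.1 and Lemma 7.1.

For the second, we replace the code worlds by paths. By monotonicity, we can take all words chosen below to be *alternating*, that is, without equal adjacent letters. For such a word $z=c_1\cdots c_k$ and a value $\gamma$, a *tail* consists of worlds $h_1,\dots,h_k$ with a $c_{t+1}$-edge from $h_t$ to $h_{t+1}$. The valuation of $h_t$ is $\{p_{z,t}\}$ for $t<k$, and that of the *leaf* $h_k$ is $\{p'_{z,\gamma}\}$. A record stores $\gamma$ by a $c_1$-edge to $h_1$. Readings are taken with $\Diamond_{c_1}\cdots\Diamond_{c_k}p'_{z,\gamma}$. At the end of each construction, we add an $i$-loop to every world without an outgoing $i$-edge.

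*Suppose $G$ is not nested.* Let $T/ui$ and $T/u'i$ be incomparable. Choose $z_1$ in the first but not the second, and $z_2$ in the second but not the first. We can assume that neither begins with $i$. Neither is a prefix of the other. Moving their common prefix onto $ui$ and $u'i$, and renaming, we can assume that they have distinct first letters.

Build the gadgets of Theorem 5.3 with shared tails for $z_1,z_2$ and access words $u$, $u'$ and $ui$. No world is both entered and left by edges of the same agent before the loops are added. Afterwards each relation is an idempotent function, so the models are KD45.

In these models, the type of a designated world is determined by the valuation that each word of $T$ reaches. The redirections in Theorem 5.3 change this valuation only for words reaching a certain leaf. Such words contain $uiz_2$ or $u'iz_1$ as a subsequence, so they are not in $T$. Hence the upper bound on the cost is unchanged. The lower bound uses only roles and readings, and is also unchanged. The loops add only roles with smaller residuals, so the same subsequence argument gives the same bound $b$. We conclude as before.

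*Suppose $G$ is nested but not acyclic.* By Lemma 2.7, there is a cycle of residuals $T/u_1,\dots,T/u_m$ with words $z_1,\dots,z_m$ having distinct first letters. The $u_l$ are non-empty, since $T$ contains every residual. Let $F$ be circular.

For $f\in F$ with domain $\{l,l+1\}$, take a record $x_f$ with its own $m$ tails, storing an extension of $f$. For each tail, let its first agent relate $x_f$ and $h_1$ to themselves and to each other. Add an entry spelling $u_l$. If $u_l$ ends in $i$, let its last step lead to all $i$-successors of $x_f$, after the loops are added. These include $x_f$. The resulting state is KD45.

By Lemmas 3.3 and 7.1, $\mu_B$ is the least number of classes in a conflict-free partition of the roles. Both this number and $\omega$ are sums over valuations. Say that $[y]_B$ *dominates* $[x]_A$ if $A\subsetneq B$ and $y\simeq_A x$. A dominating role inherits all conflicts of the dominated one, so dominated roles affect neither number.

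Each new world on an entry contributes $1$ to both numbers. A tail world $h_t$ is always first reached by the letter $c_t$, and continuing the path can only shrink the residual. So the undominated roles with its valuation have $c_t$-targets as sorts. These form a chain, and therefore these roles conflict pairwise. Thus entries and tails together contribute the same number $s=O(|F|)$ to $\mu_B$ and to $\omega$, and $s$ is computable in polynomial time.

Every role of $x_f$ equals or is dominated by $[x_f]_{T/u_l}$. If $f$ and $g$ clash, a reading shows that their roles conflict. Otherwise, the submodels generated by $x_f$ and $x_g$ are isomorphic, except for the valuations of leaves for words $z_j$ missing from one of the two residuals. Every path to such a leaf contains $z_j$ as a subsequence, so no common formula reaches it, and the roles do not conflict.

Hence $\mu_B=s+\operatorname{cov}(F)$ and $\omega=s+\omega(F)$. Lemma 5.4 completes the proof. ∎

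With two agents, every monotone set is nested and acyclic: each $i$-target is determined by a bound on the length of its alternating words beginning with $i$. So quotas for two agents, which are hard over arbitrary models, are tractable over belief models. With three agents, the agent-nonrepeating formulas of [11] are already hard over belief models, because the $a$-targets $T/ba$ and $T/ca$ are incomparable.
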